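# Near-Optimal Online Resource Allocation with Dependent Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear programs in which an unknown number of customers arrive at random times, and ask how independent these times must be. Pairwise independence turns out to be enough. If the times are $2s$-wise or $(2s+1)$-wise independent and there are $m$ resources, then capacity $m^{1/s}/\epsilon^2$ is necessary and sufficient for a $1-\epsilon$ competitive ratio, up to logarithmic factors. Our algorithm is deterministic and prices overspending on all time scales at once. We extend it to correlated customers and to an unknown arrival distribution.

## 1 Introduction

An airline selling seats, or a publisher selling advertising slots, must answer each customer before seeing the next. If an adversary orders the customers, no algorithm earns a constant fraction of the hindsight optimum. If the order is random and capacities are large, almost all of it can be earned. Jaillet and Lu [17] showed that the number of customers need not be known for this. It is enough that their arrival times be i.i.d. from a known distribution.

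We use their formulation. There are $m$ resources with capacities $b_i$, and $B=\min_i b_i\ge2$. Each of $n$ customers has a finite nonempty set $O_j$ of options. Option $o$ has value $\pi_{jo}>0$ and consumes $a_{ijo}\in[0,1]$ units of resource $i$. Let $A_j$ be the matrix $(a_{ijo}/b_i)_{i,o}$, whose entries lie in $[0,1/B]$, and let $X_j=\{x\ge0:\sum_{o\in O_j}x_o\le1\}$. The offline problem is

$$
OPT=\max\Big\{\sum_j\pi_j\cdot x_j\ :\ \sum_jA_jx_j\le\mathbf 1,\quad x_j\in X_j\ \ \forall j\Big\}.\tag{1}
$$

The online algorithm knows the capacities but not $n$. It learns $(\pi_j,A_j)$ at the arrival time $t_j$ and must fix $x_j$ at once, without exceeding any capacity. It is $\alpha$ competitive if its expected revenue is at least $\alpha\cdot OPT$ for every instance and every admissible law of the arrival times.

The model of [17] has three ingredients: the arrival distribution is known, it is the same for everyone, and arrivals are independent. Jaillet and Lu relax the first two. We ask about the third, which is doubtful whenever customers influence one another or react to the same events. We begin with two assumptions.

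**Assumption 1.** *Every $t_j$ has the same continuous distribution $F$, which the algorithm knows.*

Replacing $t_j$ by $F(t_j)$, we take each $t_j$ to be uniform on $[0,1)$. By itself this assumption is of no use. With $U$ uniform and $\gamma$ tiny, the times $U+j\gamma \bmod 1$ almost always present the customers in the adversary's order.

**Assumption 2.** *For a known integer $s\ge1$, any $2s$ of the arrival times are independent.*

The joint law is otherwise arbitrary and unknown, and it may depend on the instance. For $s=1$ it can be very rigid. If $U,V$ are independent and uniform, the times $U+jV\bmod1$ are pairwise independent, yet $t_1$ and $t_2$ determine all the others.

### 1.1 Our Techniques and Contributions

We determine the best competitive ratio under these assumptions, up to logarithmic factors in the loss. Theorem 3 gives an algorithm with ratio

$$
1-O\Big(s^2\ln^2\!B\,\sqrt{m^{1/s}/B}\Big).
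$$

The bound does not depend on $n$, on the number of options, or on the range of the values. Theorem 4 shows that a loss of order $\min\{1,\sqrt{m^{1/s}/B}\}$ is unavoidable, even if the times are $(2s+1)$-wise independent and $n$ is known. The capacity needed for ratio $1-\epsilon$ is therefore as follows, up to factors polynomial in $\ln(m/\epsilon)$.

| Order of independence | Capacity |
|---|---|
| 2 or 3 | $m/\epsilon^2$ |
| 4 or 5 | $\sqrt m/\epsilon^2$ |
| $2s$ or $2s+1$ | $m^{1/s}/\epsilon^2$ |
| at least $2\lceil\ln 2m\rceil$ | $1/\epsilon^2$ |

In particular, pairwise independence already achieves, up to logarithms, the capacity bound $m\ln(nq/\epsilon)/\epsilon^2$ proved in [17] for independent times and at most $q$ options. The factor $m$ can be replaced by $\ln m$ for independent times [19]. Under pairwise independence it cannot be improved.

The usual proofs do not apply here. A union bound over all price vectors needs exponential tails. Martingale arguments need the next customer to be random given the past. We instead prove an inequality that holds for *every* arrival sequence (Theorem 1). It bounds the loss by how unevenly one fixed optimal solution consumes resources over dyadic time intervals. This quantity does not depend on the algorithm, so a few moments control it.

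The algorithm keeps a separate balance of overspending for each dyadic interval, and every open balance contributes to the price. Dependent arrivals can hurt only by correlating with swings in the price. With these balances, a swing on any time scale also produces a surplus in the analysis, and the surplus pays for the correlation.

For the lower bound, we build two scenarios that look identical during the first half of the horizon. In one, a resource is truly overdemanded. In the other, the same appearance is created by dependence alone.

### 1.2 Literature Review

Near-optimal algorithms for a uniformly random order go back to Kleinberg [20], Devanur and Hayes [10], and Agrawal, Wang and Ye [3]. Capacity $\Omega(\ln m/\epsilon^2)$ is necessary [3], and Kesselheim, Radke, Tönnis and Vöcking [19] match this bound. For fully independent times their result is sharper than ours by logarithmic factors. Agrawal and Devanur [2] and Gupta and Molinaro [16] obtain similar bounds by updating prices with online learning. Recent work allows an adversarial order when the algorithm is given random samples of the requests [13, 12].

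The closest earlier work is by Kesselheim, Kleinberg and Niazadeh [18], who study orders in which every few items have nearly independent coarse positions. They obtain positive results for the secretary problem and its multiple-choice version, which have a single resource, and a negative result for one matching algorithm. Pairwise independent *values* have been studied in prophet inequalities and contention resolution [9, 11, 15, 1]. Balseiro, Lu and Mirrokni [6] treat ergodic and periodic inputs, but limited independence implies neither property. We know of no published work that determines the capacity needed for (1) under limited independence.

Several of our tools are borrowed. Squared $\ell_r$ norms are standard potentials in online learning [14], and greedy $\ell_r$ minimization comes from load balancing [5]. Prices that filter past overspending appear in [7]. The dyadic decomposition in Lemma 4 is the device behind the Rademacher–Menshov inequality [21]. The observation period and doubling epochs follow [3, 17]. Our lower bound combines sign-pattern instances in the style of [3] with the small sample spaces of Alon, Babai and Itai [4].

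**Organization:** Section 2 proves the deterministic inequality, and Section 3 turns it into an online algorithm. Section 4 proves the lower bound. Section 5 relaxes each of the two assumptions.

## 2 Pricing on Every Time Scale

In this section the arrival times are arbitrary and capacities are not enforced.

Fix $r\ge2$. We write $\|\cdot\|$ for the $\ell_r$ norm on $\mathbb R^m$, $\|\cdot\|_*$ for its dual norm, and $\phi(v)=\frac12\|v\|^2$. The function $\phi$ is convex and differentiable, with

$$
\nabla\phi(v)_i=\operatorname{sgn}(v_i)\,|v_i|^{r-1}/\|v\|^{r-2},\qquad \nabla\phi(0)=0,\qquad \|\nabla\phi(v)\|_*=\|v\|.
$$

For $v\neq0$, Hölder's inequality gives $0\le d^\top\nabla^2\phi(v)d\le(r-1)\|d\|^2$. Hence, for all $v$ and $d$,

$$
\|\nabla\phi(v+d)-\nabla\phi(v)\|_*\le r\|d\|,\qquad \phi(v+d)\le\phi(v)+\nabla\phi(v)\cdot d+\tfrac r2\|d\|^2.\tag{2}
$$

Let $E\subseteq[0,1)$ be a half-open dyadic interval of length $u$. Let $h=2^{-D}\le u$ with $D\ge1$, and let $W>0$. The *nodes* are the dyadic subintervals of $E$ of length at least $h$, and the *leaves* are those of length $h$. The letter $J$ always denotes a leaf. Give the root weight $w_E=W$ and every other node weight $w_I=W/D$. The nodes containing any given node then have total weight at most $2W$.

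---
**Algorithm 1** Tree Pricing Algorithm, TPA$(E,W)$

Start with a balance $\ell_I=0\in\mathbb R^m$ at every node. For each leaf $J$, in order of time:

1. Set the price $P_J=\sum_{I\supseteq J}w_I\nabla\phi(\ell_I)$, and set $c=0$.
2. When customer $j$ arrives in $J$, choose $x_j\in X_j$ to maximize
$$\pi_j\cdot x-P_J\cdot A_jx-8rW\phi(c+A_jx),$$
and add $A_jx_j$ to $c$.
3. At the end of $J$, let $C_J=c$. Define the allowance $z_J$ by $z_{J,i}=h$ if $P_{J,i}>0$, and $z_{J,i}=0$ otherwise. Add $L(J)=C_J-z_J$ to $\ell_I$ for every node $I\supseteq J$.

---

Prices may be negative. Write $L(I)=\sum_{J\subseteq I}L(J)$ for the final balance of $I$. Since the allowances total at most $u\mathbf 1$,

$$
\sum_{t_j\in E}A_jx_j\le L(E)+u\mathbf 1.\tag{3}
$$

We compare TPA with a feasible solution $x^*$ of (1). Let $y_j=A_jx_j^*$ and $\bar y=\sum_jy_j\le\mathbf 1$. For an interval $I$, put

$$
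Y(I)=\sum_{t_j\in I}y_j,\qquad \xi(I)=Y(I)-|I|\,\bar y.
$$

We call $\xi(I)$ the *discrepancy* of $x^*$ on $I$. Let $V(I)$ and $V^*(I)$ be the revenues of TPA and of $x^*$ from the customers arriving in $I$.

We first handle a single leaf, using an elementary inequality proved in Appendix A.

**Lemma 1.** *If $0\le c_1\le\dots\le c_p=C$ coordinatewise, and $y_1,\dots,y_p\ge0$ have sum $Y$, then $\sum_j\nabla\phi(c_j)\cdot y_j\le er\|C\|\|Y\|$.*

**Lemma 2.** *For every leaf $J$,*

$$
V(J)-V^*(J)\ge P_J\cdot L(J)-P_J\cdot\xi(J)+2rW\|C_J\|^2-60r^3W\|Y(J)\|^2.
$$

*Proof.* Number the customers of $J$ in order of arrival. Let $c_j$ be the value of $c$ after customer $j$, with $c_0=0$. The first-order optimality condition for $x_j$, tested against $x_j^*$, is

$$
\pi_j\cdot(x_j-x_j^*)\ge\big(P_J+8rW\nabla\phi(c_j)\big)\cdot(A_jx_j-y_j).
$$

By convexity, $\nabla\phi(c_j)\cdot A_jx_j\ge\phi(c_j)-\phi(c_{j-1})$. Summing over $j$ and applying Lemma 1,

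$$
V(J)-V^*(J)\ge P_J\cdot(C_J-Y(J))+8rW\Big(\tfrac12\|C_J\|^2-er\|C_J\|\|Y(J)\|\Big).
$$

The last bracket is at least $\frac14\|C_J\|^2-e^2r^2\|Y(J)\|^2$, and $8e^2<60$. Moreover,

$$C_J-Y(J)=L(J)-\xi(J)+(z_J-h\bar y).$$

Finally, $P_J\cdot(z_J-h\bar y)\ge0$, because $z_J$ maximizes $P_J\cdot z$ over $[0,h]^m$. □

Summed over the leaves, the term $P_J\cdot L(J)$ produces a surplus at every node.

**Lemma 3.**

$$
\sum_JP_J\cdot L(J)\ge\sum_Iw_I\phi(L(I))-2rW\sum_J\|C_J\|^2-2rWm^{2/r}hu.
$$

*Proof.* The potential $\sum_Iw_I\phi(\ell_I)$ starts at zero and ends at $\sum_Iw_I\phi(L(I))$. By (2), closing leaf $J$ raises it by at most $P_J\cdot L(J)+rW\|L(J)\|^2$. Now use $\|L(J)\|^2\le2\|C_J\|^2+2m^{2/r}h^2$ and sum over the $u/h$ leaves. □

The term $P_J\cdot\xi(J)$ is where one would normally need independence, since the price may be correlated with the discrepancy that follows it. The surplus at the non-root nodes takes the place of independence.

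**Lemma 4.**

$$
\sum_JP_J\cdot\xi(J)\le\sum_{I\ne E}w_I\phi(L(I))+2r^2DW\sum_I\|\xi(I)\|^2.
$$

*Proof.* For nodes $N\subseteq I$, let $g_I(N)$ be the value of $\nabla\phi(\ell_I)$ at the start of $N$. Thus $g_I(I)=0$ and $P_J=\sum_{I\supseteq J}w_Ig_I(J)$.

Let $N\subseteq I$ be a non-leaf node with first half $N^-$ and second half $N^+$. Since $g_I(N^-)=g_I(N)$ and $\xi$ is additive,

$$
g_I(N^-)\cdot\xi(N^-)+g_I(N^+)\cdot\xi(N^+)-g_I(N)\cdot\xi(N)=\big(g_I(N^+)-g_I(N)\big)\cdot\xi(N^+).
$$

The balance $\ell_I$ changes by $L(N^-)$ during $N^-$. So by (2), the right side is at most $r\|L(N^-)\|\|\xi(N^+)\|$. Summed over all non-leaf $N\subseteq I$, the left side telescopes to $\sum_{J\subseteq I}g_I(J)\cdot\xi(J)$.

Multiply by $w_I$ and sum over $I$. Each $N$ receives weight at most $2W$, so

$$
\sum_JP_J\cdot\xi(J)\le2rW\sum_N\|L(N^-)\|\|\xi(N^+)\|\le\sum_N\Big(\frac W{2D}\|L(N^-)\|^2+2r^2DW\|\xi(N^+)\|^2\Big).
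$$

The nodes $N^-$ are distinct and differ from $E$, and the nodes $N^+$ are distinct. □

Define

$$
S_E=m^{2/r}hu+\sum_I\|\xi(I)\|^2,
$$

where the sum is over all nodes. The three preceding lemmas combine as follows.

**Theorem 1.** *For every arrival sequence, every feasible $x^*$ and every $W>0$,*

$$
V(E)-V^*(E)\ge W\Big(\tfrac12\|L(E)\|^2-125\,r^3D\,S_E\Big).
$$

*Proof.* Sum Lemma 2 over the leaves and apply Lemmas 3 and 4. The terms $\|C_J\|^2$ cancel, as do all surplus terms except $W\phi(L(E))$. Also $\|Y(J)\|^2\le2\|\xi(J)\|^2+2m^{2/r}h^2$, so $\sum_J\|Y(J)\|^2\le2S_E$. The negative terms therefore total at most $(120r^3+2r+2r^2D)WS_E\le125r^3DWS_E$. □

## 3 Multi-Scale Pricing Algorithm

Two tasks remain: to choose $W$ without knowing $OPT$, and to respect the capacities. Both can be done under a second-moment condition.

Given $r\ge2$ and $\delta\in(0,1/2]$, let $h=2^{-D}$ be the largest power of two not exceeding $\delta^2m^{-2/r}$. We call the arrival times **$(r,\delta)$-balanced** if the following hold for every dyadic interval $I$ with $|I|\ge h$:

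- $\Pr(t_j\in I)=|I|$ for every customer $j$;
- the discrepancy of every fixed feasible solution of (1) satisfies $\mathbb E\|\xi(I)\|^2\le\delta^2|I|$.

Assume this until Theorem 2. Let $\theta=2^{-K}$ be the smallest power of two with $\theta\ge12r^{3/2}D\delta$. We may suppose $\theta\le1/4$, since otherwise our guarantee is vacuous. Divide $[\theta,1-\theta)$ into the $2K-2$ dyadic *epochs*

$$
[\theta,2\theta),\ \dots,\ [\tfrac14,\tfrac12),\ [\tfrac12,\tfrac34),\ \dots,\ [1-2\theta,1-\theta).
$$

Call them $E_1,E_2,\dots$, with lengths $u_1,u_2,\dots$. Consecutive lengths are within a factor of two, $\sum_l\sqrt{u_l}\le4$, and $\sum_l1/u_l\le4/\theta$.

Let $f(\beta)$ be the optimum of (1) restricted to the customers with $t_j<\theta$, with right-hand side $\beta\mathbf 1$. Let $\pi_{\rm first}$ be the largest option value of the first customer to arrive. Our estimate of the price scale is

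$$
Z=\frac{f(2\theta)-f(\theta/2)}{\theta}+\pi_{\rm first}>0.
$$

---
**Algorithm 2** Multi-Scale Pricing Algorithm (MPA)

1. Observe the customers with $t_j<\theta$ and give them nothing.
2. In epoch $E_l$, simulate TPA$(E_l,W_l)$ with $W_l=Z/(\theta\sqrt{u_l})$. At its end, record $\omega_l=\|L(E_l)\|$. Set $\omega_0=0$.
3. Let $\gamma_l=\max\{0,1-\omega_{l-1}/u_l\}$. When the simulation in $E_l$ chooses $x_j$, allocate $\gamma_lx_j$ if it fits in the remaining capacity, and nothing otherwise.
4. Give nothing to customers with $t_j\ge1-\theta$.

---

Step 3 does not affect the simulation. If nobody has arrived by time $\theta$, then $Z$ is not yet known. This is harmless, because all balances and prices stay at zero until the first arrival, whatever the weights are.

From now on, $x^*$ is a fixed optimal solution of (1) and $(p^*,q^*)\ge0$ is an optimal dual solution. Dual feasibility and complementary slackness give

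$$
\pi_j\cdot x\le q_j^*+p^*\cdot A_jx\quad(x\in X_j),\qquad \pi_j\cdot x_j^*=q_j^*+p^*\cdot y_j,\qquad p^*\cdot\bar y=\|p^*\|_1.\tag{4}
$$

**Lemma 5.** *With probability at least $1-\theta$, $\ \|p^*\|_1/4\le Z\le9\,OPT$.*

*Proof.* Let $x^\circ$ and $(p^\circ,q^\circ)$ be optimal primal and dual solutions of (1) with right-hand side $\frac14\mathbf 1$. Then $\|p^\circ\|_1\le4\,OPT$. By Markov's inequality, the discrepancies of $x^*$ and $x^\circ$ on $[0,\theta)$ both have $\ell_\infty$ norm at most $\theta/4$, except with probability $32\delta^2/\theta\le\theta$. Assume they do. All sums below are over $t_j<\theta$.

The restriction of $x^*$ to these customers is feasible for $f(2\theta)$. By (4),

$$
f(2\theta)\ge\sum q_j^*+\tfrac34\theta\|p^*\|_1,\qquad f(\theta/2)\le\sum q_j^*+\tfrac12\theta\|p^*\|_1.
$$

This proves the lower bound. The restriction of $x^\circ$ is feasible for $f(\theta/2)$, so in the same way

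$$
f(\theta/2)\ge\sum q_j^\circ,\qquad f(2\theta)\le\sum q_j^\circ+2\theta\|p^\circ\|_1.
$$

Since $\pi_{\rm first}\le OPT$, the upper bound follows. □

To measure the irregularity of epoch $l$, define $H_l\ge1$ by

$$
H_l^2=1+\frac{125\,r^3D\,S_{E_l}}{\theta^2u_l}.
$$

The tree of $E_l$ has at most $D-1$ levels, and each contributes at most $\delta^2u_l$ to $\mathbb E S_{E_l}$. Also $m^{2/r}h\le\delta^2$. Hence $\mathbb E S_{E_l}\le D\delta^2u_l$, and $\mathbb E H_l^2\le2$.

**Lemma 6.** *On the event of Lemma 5, every epoch satisfies*

$$
V(E_l)\ge V^*(E_l)-9\theta\sqrt{u_l}\,H_l^2\,OPT,\qquad \omega_l\le10\,\theta\sqrt{u_l}\,H_l.
$$

*Proof.* Drop the index $l$ and put $\alpha=\theta\sqrt u$, so that $Z=W\alpha$. Theorem 1 gives

$$
V(E)-V^*(E)\ge W\big(\tfrac12\omega^2-\alpha^2H^2\big).
$$

The first claim follows from $Z\le9\,OPT$. In the other direction, (3) and (4) give

$$
V(E)-V^*(E)\le p^*\cdot\big(L(E)-\xi(E)\big)\le4W\alpha\,(\omega+\alpha H),
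$$

where we used $\|p^*\|_1\le4Z$ and $\|\xi(E)\|^2\le S_E\le\alpha^2H^2$. Since $H\ge1$, the ratio $v=\omega/(\alpha H)$ satisfies $v^2/2-1\le4v+4$. Hence $v\le10$. □

We can now show that each epoch repays the overspending of the one before it at little cost.

**Theorem 2.** *If the arrival times are $(r,\delta)$-balanced, then MPA is $1-O(r^{3/2}D^2\delta)$ competitive.*

*Proof.* Let $\mathcal G$ be the event that the conclusion of Lemma 5 holds and that $H_l^2\le u_l/(400\theta^2)$ for all $l$. By Markov's inequality,

$$
\Pr(\mathcal G^c)\le\theta+\sum_l800\theta^2/u_l=O(\theta).
$$

On $\mathcal G$, Lemma 6 gives $\omega_l\le u_l/2$ for all $l$, and therefore $\gamma_lu_l=u_l-\omega_{l-1}$. By (3), the allocations $\gamma_lx_j$ use at most

$$
\sum_l\gamma_l(u_l+\omega_l)\le\sum_l(u_l-\omega_{l-1}+\omega_l)=1-2\theta+\omega_{2K-2}\le1
$$

of each resource. So on $\mathcal G$ they all fit. Moreover, $\gamma_1=1$, and $1-\gamma_l\le15\theta H_{l-1}/\sqrt{u_l}$ for $l\ge2$. By Lemma 6, the revenue of MPA is at least

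$$
\mathbf 1_{\mathcal G}\sum_lV^*(E_l)-15\theta\sum_{l\ge2}\frac{H_{l-1}V^*(E_l)}{\sqrt{u_l}}-9\theta\,OPT\sum_l\sqrt{u_l}\,H_l^2.
$$

This also holds outside $\mathcal G$, where the expression is not positive.

The first term has expectation at least $(1-2\theta-\Pr(\mathcal G^c))\,OPT$, and the last has expectation $O(\theta)\,OPT$. For the middle term, $0\le V^*(E_l)\le OPT$ and $\mathbb E V^*(E_l)=u_l\,OPT$, so $\mathbb E[V^*(E_l)^2]\le u_l\,OPT^2$. By Cauchy–Schwarz,

$$
\mathbb E[H_{l-1}V^*(E_l)]\le\sqrt{2u_l}\,OPT.
$$

The total expected loss is thus $O(K\theta)\,OPT$. Finally, $K\le D$ and $\theta\le24r^{3/2}D\delta$. □

To apply this under Assumption 2, we use a standard moment bound.

**Bernstein's inequality, moment form [8, Chapter 2]:** There is an absolute constant $c_0\ge1$ with the following property. Let $X$ be a sum of independent zero-mean random variables, each at most $M$ in absolute value, with total variance at most $v$. Then $(\mathbb E X^{2s})^{1/s}\le c_0(sv+s^2M^2)$ for every integer $s\ge1$.

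**Lemma 7.** *Suppose that the events $\{t_j\in T\}$ are $2s$-wise independent and each has probability $\mu$. Then every fixed feasible solution satisfies*

$$
\mathbb E\Big\|\sum_{t_j\in T}y_j-\mu\bar y\Big\|_{2s}^2\le c_0\,m^{1/s}\Big(\frac{s\mu}B+\frac{s^2}{B^2}\Big).
$$

*Proof.* Coordinate $i$ of the vector is $\zeta_i=\sum_j(\mathbf 1[t_j\in T]-\mu)y_{ji}$. Each monomial in the expansion of $\zeta_i^{2s}$ involves at most $2s$ customers. So $\mathbb E\zeta_i^{2s}$ is the same as under full independence. The summands are bounded by $1/B$, and their total variance is at most $\mu\sum_jy_{ji}^2\le\mu/B$. Apply Bernstein's inequality and then Jensen's inequality $\mathbb E\|\zeta\|_{2s}^2\le(\sum_i\mathbb E\zeta_i^{2s})^{1/s}$. □

This brings us to the main result.

**Theorem 3.** *Under Assumptions 1 and 2, MPA with $r=2s$ and $\delta^2=2c_0s\,m^{1/s}/B$ is*

$$
1-O\Big(s^2\ln^2\!B\,\sqrt{m^{1/s}/B}\Big)
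$$

*competitive. The implied constant is absolute.*

*Proof.* We may assume $\delta\le1/2$, since otherwise the bound is vacuous. Then $h>\delta^2m^{-1/s}/2\ge s/B$, so $D\le\log_2B$. For $|I|\ge h$ we have $s^2/B^2\le s|I|/B$. Lemma 7 therefore shows that the times are $(2s,\delta)$-balanced, and Theorem 2 applies. □

The decisions of MPA are fractional, as (1) permits. To make them integral, replace each allocation $x$ by option $o$ with probability $(1-\beta)x_o$, independently, and drop the option if it does not fit. Take $\beta$ to be a large constant times $\sqrt{\ln(mB)/B}$. Given the arrival times, a Chernoff bound shows that each drawn option is dropped with probability at most $1/B$. Since $\ln m\le s\,m^{1/s}$, the bound of Theorem 3 is unchanged.

## 4 A Matching Lower Bound

In this section $B$ is an integer, all capacities equal $B$, and

$$
\min\{m^{1/s},B\}\ge60\ln(16m).\tag{5}
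$$

Let $\nu$ be the largest multiple of four not exceeding $\min\{m^{1/s}/4,\,B/5\}$. By (5),

$$
\nu\ge8\ln(16m)\ge2s+1,\qquad \nu\ge\tfrac16\min\{m^{1/s},B\}.
$$

Set $\Delta=\lfloor\sqrt{B/(5\nu)}\rfloor\ge1$ and $N=4\Delta^2$, so that $\nu(N+\Delta)\le B$.

**Small sample spaces [4]:** If $2s+1\le2^d-1$, there is a sign matrix with $2\cdot2^{ds}$ rows and $2^d-1$ columns in which the entries of a uniformly random row are unbiased and $(2s+1)$-wise independent.

Take the least $d$ with $2^d>\nu$, keep $\nu$ columns, and call the resulting matrix $R$. It has at most $2(2\nu)^s\le m$ rows. Each row $R_i$ is a resource, and any remaining resources are unused.

For $\tau\in\{\pm1\}^\nu$ we define an instance $\mathcal I_\tau$. Every customer has one option, which takes one unit of each resource it uses.

- **Groups.** For each column $g$, there are $N+\Delta$ customers of kind $(g,\tau_g)$ and $N$ of kind $(g,-\tau_g)$. Kind $(g,\pm)$ has value $1$ and uses the resources $i$ with $R_{ig}=\pm1$.
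- **Fillers.** There are $B-\nu(N+\Delta)$ customers of value $1$ who use the resources of all rows.
- **Discount customers.** There are $M=\nu\Delta/4$ customers of value $1/2$ who use the resources of all rows.

The number of customers does not depend on $\tau$, and $OPT\le3B$. The customers of value $1$ demand exactly

$$
B-\Delta\cdot\operatorname{dist}(R_i,\tau)\tag{6}
$$

units of resource $i$, where $\operatorname{dist}$ is Hamming distance. So the discount customers should be refused if $\tau$ is a row of $R$, and served if $\tau$ is far from every row.

Call a customer *early* if $t_j<1/2$. The *record* of group $g$ is the pair of numbers of early customers of kinds $(g,+)$ and $(g,-)$. With independent uniform times, the record has law $\mu_{\tau_g}$, where

$$
\mu_+=\operatorname{Bin}(N+\Delta,\tfrac12)\otimes\operatorname{Bin}(N,\tfrac12),\qquad \mu_-=\operatorname{Bin}(N,\tfrac12)\otimes\operatorname{Bin}(N+\Delta,\tfrac12).
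$$

We split each of these laws according to a second sign, in such a way that the two signs play symmetric roles.

**Lemma 8.** *There are probability laws $Q_{ab}$, for $a,b\in\{+,-\}$, with $Q_{ab}=Q_{ba}$ and $\frac12(Q_{a+}+Q_{a-})=\mu_a$.*

*Proof.* The total variation distance between $\operatorname{Bin}(p,\frac12)$ and $\operatorname{Bin}(p+1,\frac12)$ is half the largest atom of the former, which is at most $1/(2\sqrt p)$. So $\mu_+$ and $\mu_-$ are at distance at most $\Delta/\sqrt N=1/2$. Normalizing their overlap gives a probability law $\mu_0\le2\min\{\mu_+,\mu_-\}$. Put $Q_{+-}=Q_{-+}=\mu_0$ and $Q_{aa}=2\mu_a-\mu_0$. □

Given a random $\sigma\in\{\pm1\}^\nu$, generate arrival times for $\mathcal I_\tau$ as follows. Independently for each group $g$, draw its record from $Q_{\tau_g\sigma_g}$. Choose uniformly random sets of early customers of the recorded sizes. Give each customer an independent uniform time in the appropriate half of $[0,1)$. Fillers and discount customers receive independent uniform times in $[0,1)$.

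**Lemma 9.** *Fix $\tau$. If the entries of $\sigma$ are unbiased and $(2s+1)$-wise independent, then the arrival times are uniform and $(2s+1)$-wise independent.*

*Proof.* Any $2s+1$ customers meet at most $2s+1$ groups. The signs $\sigma_g$ of these groups are independent and unbiased. By Lemma 8, their records are independent with laws $\mu_{\tau_g}$. Hence all the times in these groups are i.i.d. uniform, and they are independent of the times of fillers and discount customers. □

**Theorem 4.** *Assume (5). For every online algorithm, even a randomized one that knows $n$, there is an instance with uniform, $(2s+1)$-wise independent arrival times on which its expected revenue is at most*

$$
\Big(1-\tfrac1{1400}\min\big\{1,\sqrt{m^{1/s}/B}\big\}\Big)\,OPT.
$$

*Proof.* Let $\rho$ be a uniformly random row of $R$, and let $U$ be an independent uniform element of $\{\pm1\}^\nu$. In scenario A, take $(\tau,\sigma)=(\rho,U)$. In scenario B, take $(\tau,\sigma)=(U,\rho)$. By Lemma 9, both scenarios give admissible arrival times conditionally on the instance $\tau$.

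Given $\rho$ and $U$, the records have law $\bigotimes_gQ_{\rho_gU_g}$ in both scenarios, since $Q$ is symmetric. Therefore everything observed before time $1/2$ has the same law in both. Let $\beta$ be the total allocation to early discount customers. Then $\mathbb E\beta$ is the same in both scenarios.

In scenario A, (6) shows that the customers of value $1$ all fit and fill some resource exactly. Each unit given to a discount customer displaces at least one unit of value $1$. The loss relative to $OPT$ is thus at least $\beta/2$.

In scenario B, Hoeffding's inequality shows that every row is at distance at least $\nu/4$ from $\tau$, except with probability $me^{-\nu/8}\le1/16$. In that case (6) shows that all customers fit. The loss is then at least $(M_{\rm early}-\beta)/2$, where $M_{\rm early}\le M$ counts the early discount customers. Since $\mathbb E M_{\rm early}=M/2$, the expected loss is at least $\frac12(M/2-\mathbb E\beta-M/16)$.

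The two expected losses add up to at least $7M/32$. So in one scenario, for some fixed $\tau$, the expected loss is at least $M/10$. As a fraction of $OPT$, this is at least

$$
\frac M{30B}=\frac{\nu\Delta}{120B}\ge\frac1{240\sqrt5}\sqrt{\frac\nu B}\ge\frac1{1400}\min\big\{1,\sqrt{m^{1/s}/B}\big\}.\qquad\square
$$

When $m^{1/s}<60\ln(16m)$, the requirement $B=\Omega(m^{1/s}/\epsilon^2)$ already follows from the bound $B=\Omega(\ln(2m)/\epsilon^2)$ for a uniformly random order [20, 3]. This completes the table in Section 1.1. We do not know whether the logarithmic factors in Theorem 3 can be removed.

## 5 Correlated Customers and Past Data

Theorem 2 needs only second moments, so both assumptions can be weakened. The proofs for this section are in Appendix B.

First, suppose that even pairs of customers may be correlated. We say that the arrivals have *dispersion* at most $\kappa\ge1$ if, for every interval $I$, the covariance matrix of the indicators $\mathbf 1[t_j\in I]$ has largest eigenvalue at most $\kappa|I|$. This holds, for example, if each $t_j$ is independent of $t_{j'}$ for all but $\kappa-1$ other customers $j'$.

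**Theorem 5.** *Under Assumption 1 and dispersion at most $\kappa$, MPA with $r=2$ and $\delta^2=\kappa m/B$ is $1-O(\ln^2\!B\,\sqrt{\kappa m/B})$ competitive. Conversely, if $\kappa$ and $B/\kappa$ are integers and $\min\{m,B/\kappa\}\ge60\ln(16m)$, every algorithm loses a fraction $\Omega(\min\{1,\sqrt{\kappa m/B}\})$ of $OPT$ on some such input.*

Second, suppose that $F$ is continuous but unknown. As in [17], the algorithm receives $k$ past arrival times, drawn i.i.d. from $F$ and independently of the present ones. Their order statistics can serve as a clock.

**Theorem 6.** *In this setting, under Assumption 2, let $\delta^2=60(c_0s\,m^{1/s}/B+1/k)$. If $\delta\le1/2$, there is an algorithm that is $1-O\big((s+\ln m)^{3/2}\,\delta\ln^2(1/\delta)\big)$ competitive.*

Thus, up to logarithmic factors, $1/\epsilon^2$ past observations still suffice, as they do for independent arrivals [17].

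## A Proof of Lemma 1

Terms with $c_j=0$ vanish. Let $\lambda=1-1/r$. For each integer $a\ge0$, let class $a$ consist of the indices $j$ with

$$
\lambda^{a+1}\|C\|<\|c_j\|\le\lambda^a\|C\|.
$$

Let $\bar c$ be the last vector of a nonempty class. Every $j$ in that class has $0\le c_j\le\bar c$ and $\|c_j\|\ge\lambda\|\bar c\|$. The formula for $\nabla\phi$ then gives, coordinatewise,

$$
0\le\nabla\phi(c_j)\le\lambda^{-(r-2)}\nabla\phi(\bar c)\le e\,\nabla\phi(\bar c).
$$

So class $a$ contributes at most $e\,\nabla\phi(\bar c)\cdot Y\le e\lambda^a\|C\|\|Y\|$. The lemma follows from $\sum_{a\ge0}\lambda^a=r$. □

## B Omitted Proofs in Section 5

*Proof of Theorem 5.* Every fixed feasible solution satisfies

$$
\mathbb E\|\xi(I)\|_2^2\le\kappa|I|\sum_{i,j}y_{ji}^2\le\frac{\kappa m}B\,|I|.
$$

We may assume $\delta\le1/2$. The times are then $(2,\delta)$-balanced with $D\le\log_2(2B)$, and Theorem 2 applies.

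For the converse, take the instances of Theorem 4 with $s=1$ and capacity $B/\kappa$. Replace each customer by $\kappa$ copies that arrive together, and raise the capacity to $B$. Each row of the covariance matrix has at most $\kappa$ nonzero entries, each in $[0,|I|]$, so the dispersion is at most $\kappa$. Given an algorithm for the new instances, averaging its decisions over the copies yields an algorithm with the same ratio on the original ones. □

*Proof of Theorem 6.* Take $r=\max\{2s,\ln m\}$. Then $m^{2/r}\le e^2$, so $h\ge\delta^2/15\ge\max\{4/k,\,s/B\}$ and $D=O(\ln(1/\delta))$.

Keep the first $4/h-1$ of the past draws. Relabel time by an increasing map into $[0,1)$ that sends the $(4a)$-th smallest of them to $ah$, for $1\le a<1/h$. Run MPA on the new clock.

A dyadic interval $I$ with $|I|\ge h$ corresponds to $4|I|/h$ consecutive gaps between past times. Their total $F$-mass $\mu$ is a sum of uniform spacings. Hence

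$$
\mathbb E\mu=|I|,\qquad \operatorname{Var}\mu=\frac{|I|(1-|I|)}{4/h+1}\le\frac{h|I|}4.
$$

In particular, each customer falls in $I$ with probability $|I|$. Write $\xi(I)=(Y(I)-\mu\bar y)+(\mu-|I|)\bar y$. Apply Lemma 7 to the first part, conditionally on the past data, and use $\|\cdot\|_r\le\|\cdot\|_{2s}$. This gives

$$
\mathbb E\|\xi(I)\|_r^2\le2c_0m^{1/s}\Big(\frac{s|I|}B+\frac{s^2}{B^2}\Big)+2m^{2/r}\,\frac{h|I|}4\le\frac{\delta^2|I|}{15}+\frac{\delta^2|I|}2.
$$

So the relabeled times are $(r,\delta)$-balanced, and Theorem 2 completes the proof. □

## References

[1] S. Abdallah and D. Wajc. Price of ignorance in pairwise-independent prophet inequalities. arXiv:2612.01408, 2026.

[2] S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

[3] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4):876–890, 2014.

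[4] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

[5] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, and J. Vitter. Load balancing in the $L_p$ norm. In *FOCS*, 1995.

[6] S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 71(1), 2023.

[7] S. Balseiro, H. Lu, V. Mirrokni, and B. Sivan. Analysis of dual-based PID controllers through convolutional mirror descent. arXiv:2202.06152, 2022.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] I. Caragiannis, N. Gravin, P. Lu, and Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. In *WINE*, 2021.

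[10] N. Devanur and T. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[11] S. Dughmi, Y. Kalayci, and N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240, 2023.

[12] M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

[13] R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. In *STOC*, 2025.

[14] A. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3), 2001.

[15] A. Gupta, J. Hu, G. Kehne, and R. Levin. Pairwise-independent contention resolution. arXiv:2406.15876, 2024.

[16] A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 41(4), 2016.

[17] P. Jaillet and X. Lu. Near-optimal online algorithms for dynamic resource allocation problems. arXiv:1208.2596, 2012.

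[18] T. Kesselheim, R. Kleinberg, and R. Niazadeh. Secretary problems with non-uniform arrival order. In *STOC*, 2015.

[19] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *SIAM Journal on Computing*, 47(5), 2018.

[20] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *SODA*, 2005.

[21] H. Rademacher. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen*, 87:112–138, 1922.
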